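# The Minimax Rate of Stochastic Gradient Descent in Score-based Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based generative models (SGMs) are trained by stochastic gradient descent (SGD) on a weighted denoising loss. Recent guarantees for this procedure cover general parameterizations and wide networks in the Neural Tangent Kernel (NTK) regime, but leave open how accurate the trained model can be. We answer this question for $\beta$-smooth densities in dimension $d$. Run $S$ steps with batch size $B$ on a model with $P$ parameters, draw the times from any density $q$, and let $h$ solve
$$h^{-(2\beta+d)}=S\min(B,P)+SB\int e^{-t/h^2}q(t)\,dt .$$
For every architecture, weighting and step-size sequence, the worst-case generation error is at least of order $h^\beta$ in total variation and $h^{\beta+1}$ in Wasserstein distance. When $P\gtrsim h^{-d}$, plain SGD on a suitable model attains these rates up to constants, the second for $d\ge3$. Thus, for fixed $q$, the largest batch size compatible with the classical minimax rate is of the order of the number of parameters. For score estimation in the NTK regime, the first term is lost at every width. The main tool is a sharp bound on the information carried by adaptive linear measurements of a Gaussian sample.

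## 1 Introduction

Score-based generative models learn a distribution by adding noise to data and training a network to remove it (Ho et al., 2020; Song et al., 2021). Training is a least-squares regression whose inputs are noisy points and whose labels are clean points (Vincent, 2011). It involves a choice of architecture, batch size, loss weighting $\lambda$ and time-sampling density $q$.

The statistical theory mostly concerns explicit estimators or exact minimizers of the loss. For $\beta$-smooth densities, these reach or nearly reach the minimax rate $n^{-\beta/(2\beta+d)}$ in total variation (Oko et al., 2023; Dou et al., 2024). When times are sampled, Oko et al. use either polynomially many draws per observation or log-uniform times. Gao and Jiao (2026) obtain near-minimax rates with one log-uniform draw per observation.

Less is known about gradient training. Han et al. (2024) analyze gradient descent in the NTK regime. Strasman, Surendran and Le Corff (2026), whose setting we adopt, analyze SGD. They prove a stationarity bound for general parameterizations, with a variance term proportional to $1/B$. They also prove score and Wasserstein bounds for wide two-layer networks, and use their results to motivate the weighting $\lambda(t)=\sigma_t^2$. Ambrogioni et al. (2026) optimize $q$ asymptotically for a fixed, well-specified model. Limitations have been proved in growing dimension, for kernel methods (Latourelle-Vigeant et al., 2026) and for frozen features, single units and statistical queries (Wang, 2026). We know of no earlier result that identifies the best rate of SGD over all architectures.

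In this work, we identify that rate. Our contributions are the following.

- **A lower bound for every architecture.** We bound the score and generation errors of all gradient methods in terms of $S$, $B$, $P$ and $q$ (Theorem 3.1). The bound permits feature learning, exact real arithmetic and unlimited computation between steps.
- **A matching example.** Plain SGD attains the bound without logarithmic loss (Theorem 3.2). Under uniform time sampling, the optimal error stops decreasing at $B=P$ and stays flat over a polynomially long range of batch sizes (Corollary 3.1). Changing $q$ removes this plateau, whereas changing $\lambda$ cannot.
- **A stronger limit for the NTK regime.** At every width, linearized training obeys the score bound with the term $S\min(B,P)$ deleted (Theorem 4.1). Under uniform time sampling, it is therefore polynomially worse than the best nonlinear model trained on the same loss and samples.

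Several ingredients come from earlier work. Bounding the information in a transcript through conditional expectations follows Barnes et al. (2020), and the reduction to a hypercube is Assouad's method (Tsybakov, 2009). Wang (2026) also views denoising gradients as correlations with the labels. Our example uses the idea of programming a computation into SGD (Abbe and Sandon, 2020; Abbe et al., 2021), together with heteroscedastic deconvolution (Delaigle and Meister, 2008). In Abbe et al. (2021), labels are discrete and large batches lose power through rounding. Here labels are continuous and the loss occurs at infinite precision. The new ingredient is Lemma A.1.

## 2 Notation and Background

### 2.1 Notation

Let $\pi_\infty=\mathcal N(0,I_d)$ and $H_\sigma G(y)=\mathbb E\,G(y+\sigma Z)$ with $Z\sim\pi_\infty$. We identify $\mathbb Z^d$-periodic functions with functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The density of $Z$ modulo $\mathbb Z^d$ is denoted by $\varpi$; it is smooth and positive. For a random vector, $\operatorname{Var}$ is the trace of the covariance. We write $a\wedge b=\min(a,b)$. Constants $c,C>0$ depend only on the quantities $d,\beta,L,T$ below. In particular, they do not depend on $q$ or $\lambda$.

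### 2.2 Score-based Generative Models

**Forward noising process.** We use the variance-preserving process with marginals
$$X_t=m_tX_0+\sigma_tZ,\qquad m_t=e^{-t},\qquad \sigma_t^2=1-e^{-2t},\qquad X_0\sim\pi_{\rm data}.$$
Other variance-preserving schedules are time changes of this one. Let $p_t$ be the density of $X_t$ and let $s_t=\nabla\log p_t$.

**Backward process and generative model.** Given an estimate $\hat s$ and a starting time $T_0$, the sampler runs
$$dY_r=\big(Y_r+2\hat s(Y_r,T_0-r)\big)dr+\sqrt2\,d\mathbf B_r,\qquad Y_0\sim\pi_\infty, \tag{1}$$
where $\mathbf B$ is a Brownian motion.

**Score matching.** For a horizon $T$ and a positive integrable weighting $\lambda$, the score error is
$$\mathcal L_\lambda(\hat s)=\frac12\int_0^T\lambda(t)\,\|\hat s(\cdot,t)-s_t\|_{L_2(p_t)}^2\,dt .$$
Training uses $n$ independent examples. Example $i$ has *label* $X_0^{(i)}\sim\pi_{\rm data}$ and *input* $U_i=(X^{(i)}_{t_i},t_i)$. The time $t_i$ is drawn independently from a density $q$ on $(0,T]$.

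**Assumption 1.** Fix an integer $\beta\ge1$ and $L>0$. The data law is $\pi_{\rm data}=G\,\pi_\infty$, where $G\in C^\beta$ is $\mathbb Z^d$-periodic, $1/2\le G\le2$, and $|\partial^\alpha G|\le L$ for $1\le|\alpha|\le\beta$.

We denote this class of sub-Gaussian laws by $\mathcal P_\beta$. Periodicity shortens the proof of the upper bound, and the lower bounds hold a fortiori for any larger class. By reversibility of the forward process, $p_t$ has density $H_{\sigma_t}G(m_tx)$ relative to $\pi_\infty$. Hence
$$s_t(x)=-x+m_tR_t(m_tx),\qquad R_t=\nabla\log H_{\sigma_t}G. \tag{2}$$

## 3 The Optimal Rate for General Score Parameterizations

Any score model can be written as $s_\theta=(m_tf_\theta-x)/\sigma_t^2$, with $\theta\in\mathbb R^P$. Put $w(t)=\lambda(t)m_t^2/(q(t)\sigma_t^4)$. SGD splits $n=SB$ examples into batches $\mathcal D_1,\dots,\mathcal D_S$ and iterates
$$\theta^{(k)}=\theta^{(k-1)}-\frac{\gamma_k}{B}\sum_{i\in\mathcal D_k}w(t_i)\,\nabla_\theta f_{\theta^{(k-1)}}(U_i)^\top\big(f_{\theta^{(k-1)}}(U_i)-X_0^{(i)}\big). \tag{3}$$
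Given the inputs and the current iterate, each gradient coordinate is affine in the labels. Our lower bound uses only this fact.

**Definition 1.** A *$K$-query learner* observes all inputs and an independent random seed. It then makes $K\ge1$ queries. Each query is a real affine function of $(X_0^{(1)},\dots,X_0^{(n)})$, chosen measurably from everything observed so far, and is answered exactly. The learner outputs a score $\hat s$ and a law $\hat\pi$, which may be any measurable functions of its observations.

Recursion (3), followed by any sampler, is a $PS$-query learner. So are its variants with momentum, Adam, weight decay or iterate averaging. Define
$$\bar q(h)=\int_0^Te^{-t/h^2}q(t)\,dt,\qquad N(h)=K\wedge n+n\,\bar q(h),$$
and let $h_*\in(0,1]$ be the unique solution of
$$h_*^{2\beta+d}\,N(h_*)=1 . \tag{4}$$

**Theorem 3.1.** *For every $q$, every $\lambda$ and every $K$-query learner, each of the following two events has probability at least $1/16$ under some $\pi_{\rm data}\in\mathcal P_\beta$:*
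$$\mathrm{TV}(\hat\pi,\pi_{\rm data})\ge c\,h_*^\beta\quad\text{and}\quad\mathcal W_1(\hat\pi,\pi_{\rm data})\ge c\,h_*^{\beta+1}; \tag{5}$$
$$\sqrt{\mathcal L_\lambda(\hat s)}\ge c\,h_*^{\beta-1}\Big(\int_0^{ch_*^2}\lambda(t)\,dt\Big)^{1/2}. \tag{6}$$

The same bounds follow in expectation, and for $\mathcal W_2\ge\mathcal W_1$. The right side of (6) has order $h_*^\beta$ for $\lambda=1$ and $h_*^{\beta+1}$ for $\lambda=\sigma_t^2$. The weighting used in training may differ from the one in (6). The next result shows that the bounds are attained by the recursion (3) itself.

**Theorem 3.2.** *Let $S\ge2$, and define $h_*$ with $n=SB$ and $K=PS$. Suppose that $P\ge Ch_*^{-d}$. For every $q$ and every positive training weight, there are a model $f_\theta$, smooth in $\theta\in\mathbb R^P$, and a constant step size with the following property. For every $\pi_{\rm data}\in\mathcal P_\beta$, with probability at least $0.99$, the output $\hat s=s_{\theta^{(S)}}$ of (3) started from $0$ is the exact score of a law $\hat\pi\in\mathcal P_\beta$, and*
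$$\mathrm{TV}(\hat\pi,\pi_{\rm data})+\sqrt{\mathcal L_1(\hat s)}\le Ch_*^\beta .$$
*If $d\ge3$, then on the same event*
$$\mathcal W_2(\hat\pi,\pi_{\rm data})+\sqrt{\mathcal L_{\sigma^2}(\hat s)}\le Ch_*^{\beta+1}.$$
*The law of $Y_{T_0}$ in (1) is then within $Ce^{-T_0}$ of $\hat\pi$ in both distances.*

The quantity $N(h)$ is the effective sample size at resolution $h$. Its second term counts the examples whose noise level is at most about $h$. All other examples together are worth at most a constant number of clean observations per gradient coordinate.

**Corollary 3.1.** *If $q$ is uniform on $(0,T]$, then $h_*$ has the following order.*

| Batch size | Order of $h_*$ |
|---|---|
| $B\le P$ | $(SB)^{-1/(2\beta+d)}$ |
| $P\le B\le P\,(SP)^{2/(2\beta+d)}$ | $(SP)^{-1/(2\beta+d)}$ |
| $B\ge P\,(SP)^{2/(2\beta+d)}$ | $(SB)^{-1/(2\beta+d+2)}$ |

*For any fixed $q$, as $n=SB\to\infty$, we have $h_*\asymp n^{-1/(2\beta+d)}$ if and only if $B=O(P)$.*

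*Proof.* For uniform $q$ we have $\bar q(h)\asymp h^2$ on $(0,1]$. Thus $h_*$ is comparable to the smaller of $(S(B\wedge P))^{-1/(2\beta+d)}$ and $(SB)^{-1/(2\beta+d+2)}$. For fixed $q$, we have $N(h)/n=(P/B)\wedge1+\bar q(h)$, and $\bar q(h)\to0$ as $h\to0$. Substituting in (4) gives the last claim. ∎

The resolution $n^{-1/(2\beta+d)}$ yields the classical minimax rates (Tsybakov, 2009; Niles-Weed and Berthet, 2022). In the middle row, enlarging the batch keeps reducing the variance term in the stationarity bound of Strasman et al., but the best achievable accuracy does not improve.

This plateau is caused by the time sampling. If $q$ gives constant mass to $(0,n^{-2/(2\beta+d)}]$, then (4) gives $h_*\asymp n^{-1/(2\beta+d)}$ for every $B$. So $q$ affects the optimal exponent although it leaves the population loss unchanged. The weighting changes the population loss but does not affect that exponent.

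**Sketch of proof.** We perturb the Gaussian by about $h^{-d}$ wavelets of width $h$. Learning their coefficients requires information about the sums of these wavelets over the labels. Given the input, each wavelet splits into an affine function of the label and a remainder. The affine part is exponentially small in $t/h^2$, which produces $n\bar q(h)$. For the remainder, Lemma A.1 shows that $K$ adaptive queries explain a total variance of $O(K)$. Its proof bounds from below the variance left at the end, which avoids following the queries one at a time. For the upper bound, the model either deconvolves the low-noise inputs or copies about $B\wedge P$ labels into its parameters at every other step. The proofs are in Appendices A–C.

## 4 Overparameterized Networks: Limits of the NTK Approach

### 4.1 Setting

In the NTK, or lazy, regime (Jacot et al., 2018; Chizat et al., 2019), the network is replaced by its linearization. With batch size one, SGD becomes
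$$f_k=f_{k-1}-\gamma_kw(t_k)\,\mathsf K(\cdot,U_k)\big(f_{k-1}(U_k)-X_0^{(k)}\big), \tag{7}$$
where $\mathsf K$ is the tangent kernel at initialization or its infinite-width limit. By induction, $f_n$ is affine in the labels.

**Definition 2.** A learner is *lazy* if, for all inputs and seeds, $\hat s(x,t)$ is affine in the labels for each $(x,t)$ and locally bounded in $x$.

This covers (7) for every kernel, weighting and step-size sequence, as well as minibatch versions and kernel ridge regression. There is no restriction on the width.

### 4.2 Lower Bound

**Theorem 4.1.** *Let $h\in(0,1]$ satisfy $h^{2\beta+d}\,n\bar q(h)\le1$. For every lazy learner and every $\lambda$, inequality (6) with $h$ in place of $h_*$ has probability at least $1/16$ under some $\pi_{\rm data}\in\mathcal P_\beta$.*

For uniform $q$, every lazy learner therefore satisfies
$$\sup_{\mathcal P_\beta}\mathbb E\sqrt{\mathcal L_{\sigma^2}(\hat s)}\ge c\,n^{-(\beta+1)/(2\beta+d+2)} .$$
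This limits any sharpening of the NTK analysis of Strasman et al. By the triangle inequality, it applies to the nonlinear network up to its distance from the linearization.

In comparison, for $d\ge3$, Theorem 3.2 with $B=1$ gives the rate $n^{-(\beta+1)/(2\beta+d)}$ from the same samples and the same loss. No such gap occurs in ordinary regression with Gaussian noise over these smoothness classes, where linear estimators are rate optimal.

### 4.3 Generation Error

The sampler is nonlinear in $\hat s$, so the generation error needs a separate argument. Fix $0\le\epsilon<T_0$, let $\hat\pi$ be the law of $Y_{T_0-\epsilon}$ in (1), and put
$$\mathcal E=\int_\epsilon^{T_0}\|\hat s(\cdot,t)-s_t\|_{L_2(p_t)}^2\,dt .$$

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose that for every data set $\hat s$ has at most linear growth in $x$, uniformly in $t\in[\epsilon,T_0]$. Then under some $\pi_{\rm data}\in\mathcal P_\beta$, with probability at least $1/16$, either $\mathcal E\ge ch^\beta$, or (5) holds with $h$ in place of $h_*$.*

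The first alternative is a score error far above the level $h^{2\beta}$ of Theorem 4.1. If training excludes the times below a fixed $t_{\min}\in(0,1]$, then $\bar q(h)\le e^{-t_{\min}/h^2}$. For $n\ge3$ we may then take $h=(t_{\min}/\log n)^{1/2}$, so the lower bound decays only logarithmically.

## 5 Discussion

The best accuracy of SGD on the denoising loss is governed by the number of gradient coordinates computed and the number of low-noise examples drawn. Lazy score estimation benefits only from the second, and reweighting increases neither.

The results have limitations. The model in Theorem 3.2 is artificial and has very large smoothness constants. It shows that Theorem 3.1 cannot be strengthened without restricting the architecture, but says nothing about standard networks. When $B\le P$, Theorem 3.1 reduces to the classical minimax bound. We do not prove sharpness when $P\ll h_*^{-d}$, or for $\mathcal W_2$ and $\mathcal L_{\sigma^2}$ when $d\le2$. Per-example gradient clipping and repeated noising of one data point fall outside our setting. It remains open whether a standard architecture can realize the term $S(B\wedge P)$.

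## Appendix A. Adaptive Linear Measurements

In this appendix $Z\sim\mathcal N(0,1)$. For bounded $g:\mathbb R\to\mathbb R^J$, define its affine part by
$$(\mathsf Ag)(u)=\mathbb E\,g(Z)+u\,\mathbb E[Zg(Z)] .$$

**Lemma A.1.** *Let $\xi\sim\mathcal N(0,I_n)$, and let $W$ be the answers to $K$ affine queries of $\xi$, each chosen as a function of the earlier answers. Let $g_i:\mathbb R\to\mathbb R^J$ be measurable with $\|g_i\|\le1$, and put $F(\xi)=\sum_i(g_i-\mathsf Ag_i)(\xi_i)$. Then, for a universal constant $C$,*
$$\mathbb E\,\big\|\mathbb E[F\mid W]\big\|^2\le C\,(K\wedge n).$$

The order is attained by querying single coordinates.

*Proof.* Write $K'=K\wedge n$.

*Step 1: the posterior.* By induction on the queries, the law of $\xi$ given $W$ is $\mathcal N(\mu,\Sigma)$ with $\Sigma=I-\Pi$, where $\Pi$ is the orthogonal projection onto the span of the query vectors. Put $v_i=\Sigma_{ii}$. The tower property gives the first two relations below, and $\operatorname{rank}\Pi\le K'$ gives the third:
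$$\mathbb E\mu_i=0,\qquad \mathbb E\mu_i^2=\mathbb E(1-v_i),\qquad \sum_i(1-v_i)\le K'. \tag{8}$$
The set $D=\{i:v_i<1/2\}$ is determined by $W$ and has at most $2K'$ elements.

*Step 2: the remaining variance.* Revealing $\xi_D$ amounts to $|D|$ further queries. It lowers the covariance to $\Sigma-A$, where $A$ is an orthogonal projection of rank at most $2K'$.

Let $\xi'$ be a conditionally independent copy of $\xi$ given $(W,\xi_D)$. Given $W$, the pair $(\xi,\xi')$ is Gaussian with cross-covariance $A$, and $\xi'_D=\xi_D$. For $i\notin D$, expand $(g_i-\mathsf Ag_i)(\mu_i+\sqrt{v_i}\,\cdot)$ in orthonormal Hermite polynomials $\mathsf h_l$, with coefficients $c_{il}\in\mathbb R^J$. Standard jointly Gaussian variables $Z,Z'$ with correlation $r$ satisfy $\mathbb E[\mathsf h_l(Z)\mathsf h_{l'}(Z')]=r^l\mathbf 1_{l=l'}$. Therefore
$$\begin{aligned}
\operatorname{Var}(F\mid W)&\ge\mathbb E\big[\operatorname{Var}(F\mid W,\xi_D)\mid W\big]=\tfrac12\,\mathbb E\big[\|F(\xi)-F(\xi')\|^2\mid W\big]\\
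&=\sum_{l\ge1}\sum_{i,j\notin D}\langle c_{il},c_{jl}\rangle\frac{(\Sigma_{ij})^l-(A_{ij})^l}{(v_iv_j)^{l/2}} .
\end{aligned}$$
The term $l=1$ is nonnegative because $\Sigma-A\succeq0$.

Subtracting an affine function does not change the coefficients with $l\ge2$. Hence $\sum_{l\ge2}\|c_{il}\|^2=\mathcal V_i(\mu_i,v_i)\le1$, where
$$\mathcal V_i(\mu,v)=\mathbb E\|g_i(\mu+\sqrt vZ)\|^2-\|\mathbb E\,g_i(\mu+\sqrt vZ)\|^2-\|\mathbb E[Zg_i(\mu+\sqrt vZ)]\|^2 .$$
For $l\ge2$, keep the diagonal terms of $\Sigma$. In every other term, bound the $l$-th power of the correlation in absolute value by its square, and apply Cauchy–Schwarz in $l$. Since $v_iv_j\ge1/4$,
$$\operatorname{Var}(F\mid W)\ge\sum_{i\notin D}\mathcal V_i(\mu_i,v_i)-4\|\Pi\|_F^2-4\|A\|_F^2\ge\sum_{i\notin D}\mathcal V_i(\mu_i,v_i)-12K'. \tag{9}$$

*Step 3: comparison with the prior variance.* Differentiating the Gaussian kernels shows that the first and second derivatives of $\mathcal V_i$ are bounded by a universal constant on $\mathbb R\times[1/2,1]$. With the deterministic number $b_i=\partial_\mu\mathcal V_i(0,1)$, we obtain
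$$\mathbf 1_{v\ge1/2}\,\mathcal V_i(\mu,v)\ge\mathcal V_i(0,1)+b_i\mu-C(\mu^2+1-v)\qquad(\mu\in\mathbb R,\ 0\le v\le1).$$
For $v\ge1/2$ this is Taylor's formula. For $v<1/2$ the right side is negative once $C$ is large.

Insert this inequality in (9), take expectations, and use (8). The terms $b_i\mu_i$ have mean zero, and $\sum_i\mathcal V_i(0,1)=\operatorname{Var}F$. Thus $\mathbb E\operatorname{Var}(F\mid W)\ge\operatorname{Var}F-CK'$. Since $\mathbb EF=0$, the law of total variance finishes the proof. ∎

## Appendix B. Proofs of the Lower Bounds

Let $h=h_*$ for Theorem 3.1, and let $h$ be as stated for Theorems 4.1 and 4.2.

### B.1 A family of data laws

Fix $c_1\le1/2$ such that $c_1^2\,t\le2\sigma_t^2$ on $(0,T]$. Choose $\delta\in[c_1h/2,c_1h]$ such that $1/\delta$ is an even integer.

The Meyer wavelet $\Psi$ is a real Schwartz function, symmetric about $1/2$, with orthonormal integer translates. Its frequencies, in cycles per unit length, satisfy $1/3\le|\nu|\le4/3$ (Daubechies, 1992). For $l\in(\mathbb Z/\delta^{-1}\mathbb Z)^d$, set
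$$\Psi_l(x)=\sum_{z\in\mathbb Z^d}\prod_{i=1}^d\Psi\big((x_i+z_i)/\delta-l_i\big).$$
These functions are orthogonal in $L_2(\mathbb T^d)$, with squared norm $\delta^d$, and $\Psi_l(-x)=\Psi_{-l-\mathbf 1}(x)$. The involution $l\mapsto-l-\mathbf 1$ has no fixed point. Taking one difference $\Psi_l-\Psi_{-l-\mathbf 1}$ per pair gives $J=\delta^{-d}/2$ odd orthogonal functions $\psi_j$. Their Fourier coefficients vanish unless $|k_1|\ge1/(3\delta)$, and
$$\|\psi_j\|_{L_2(\mathbb T^d)}^2=1/J,\qquad \sum_j|\partial^\alpha\psi_j|\le C_\alpha\delta^{-|\alpha|}. \tag{10}$$
For $\omega\in[-1,1]^J$, define
$$G_\omega=1+a\sum_j\omega_j\psi_j,\qquad a=c_0\delta^\beta,\qquad\pi_\omega=G_\omega\pi_\infty .$$
By oddness and (10), $\pi_\omega\in\mathcal P_\beta$ when $c_0$ is small. The constants $C$ below do not depend on $c_0$.

### B.2 Sensitivity of a learner

**Lemma B.1.** *Let $\mathcal J\subset\{1,\dots,J\}$ be nonempty. Let $\chi_j\in[-1,1]$, $j\in\mathcal J$, be functions of the observations of one $K$-query learner. Then for every $\omega$,*
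$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\big|\partial_{\omega_j}\mathbb E_\omega\chi_j\big|\le Ca\Big(\sqrt{n\delta^d\bar q(h)}+\sqrt{(K\wedge n)/|\mathcal J|}\Big).$$

*Proof.* *Step 1: reduction to Gaussian labels.* Let $Q$ be the law of one example when $X_0\sim\pi_\infty$. Under $\pi_\omega$, one example has law
$$G_\omega(X_0)\,Q=\tfrac12Q+\tfrac12\big(2G_\omega(X_0)-1\big)Q,$$
which is a mixture of two probability measures. Let $I$ be the set of examples drawn from the first component. Differentiating the product law one factor at a time gives
$$\partial_{\omega_j}\mathbb E_\omega\chi_j=2a\,\mathbb E_\omega\Big[\chi_j\sum_{i\in I}\psi_j(X_0^{(i)})\Big]. \tag{11}$$

Let $\mathcal H$ be generated by $I$, the seed, the inputs, and all label coordinates except $X^{(i)}_{0,1}$ for $i\in I$. Under $Q$, the label given the input is $\mathcal N(m_tX_t,\sigma_t^2I_d)$. So, given $\mathcal H$, the variables
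$$\xi_i=\big(X^{(i)}_{0,1}-m_{t_i}X^{(i)}_{t_i,1}\big)/\sigma_{t_i},\qquad i\in I,$$
are independent standard Gaussians. The learner's answers $W$ come from $K$ adaptive affine queries of these variables. Write $\psi_j(X_0^{(i)})=g_{ij}(\xi_i)$, where the function $g_{ij}$ is $\mathcal H$-measurable. We split $g_{ij}$ into $\mathsf Ag_{ij}$ and a remainder.

*Step 2: the remainder.* Let $F_j=\sum_{i\in I}(g_{ij}-\mathsf Ag_{ij})(\xi_i)$. By (10), the vector $(g_{ij})_{j\in\mathcal J}$ has norm at most $C$. Each $\chi_j$ is measurable with respect to $(\mathcal H,W)$. Cauchy–Schwarz and Lemma A.1, applied given $\mathcal H$, yield
$$\sum_{j\in\mathcal J}|\mathbb E_\omega[\chi_jF_j]|\le\sum_{j\in\mathcal J}\mathbb E_\omega\big|\mathbb E_\omega[F_j\mid\mathcal H,W]\big|\le C\sqrt{|\mathcal J|(K\wedge n)} .$$

*Step 3: the affine part.* The variables $\mathbf 1_{i\in I}(\mathsf Ag_{ij})(\xi_i)$ are i.i.d. in $i$, with mean $\frac12\pi_\infty(\psi_j)=0$. Let $H^1_\sigma$ denote Gaussian smoothing in the first coordinate only. The intercept and slope of $\mathsf Ag_{ij}$ are the values of $H^1_{\sigma_t}\psi_j$ and $\sigma_t\partial_1H^1_{\sigma_t}\psi_j$ at the point $(m_tX_{t,1},X_{0,2},\dots,X_{0,d})$. Under $Q$, given $t\le T$, this point has density at most $C$ modulo $\mathbb Z^d$. Parseval's identity and $(1+x)e^{-x}\le2e^{-x/2}$ give
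$$\begin{aligned}
\mathbb E_Q\big[(\mathsf Ag_{ij})(\xi_i)^2\mid t\big]&\le C\sum_k|\hat\psi_j(k)|^2(1+4\pi^2\sigma_t^2k_1^2)\,e^{-4\pi^2\sigma_t^2k_1^2}\\
&\le C\delta^de^{-2\sigma_t^2/\delta^2}\le C\delta^de^{-t/h^2}.
\end{aligned}$$
The sum over $i$ therefore has second moment at most $Cn\delta^d\bar q(h)$. Substituting both parts in (11) proves the lemma. ∎

**Lemma B.2.** *Let $\omega$ be uniform on $[-1,1]^J$. Suppose that either*

1. *$h=h_*$ and the statistics $\hat\omega_1,\dots,\hat\omega_J$ are computed by one $K$-query learner, or*
2. *$h$ is as in Theorem 4.1 and each $\hat\omega_j$ is affine in the labels, given the inputs and seed.*

*If $c_0$ is small, there is a random variable $\ell\in[0,1]$ such that $\ell\le J^{-1}\sum_j|\hat\omega_j-\omega_j|$ and $\mathbb E\ell\ge1/8$. In particular, $\mathbb P(\ell\ge1/16)\ge1/16$.*

*Proof.* Let $\chi_j\in\{-1,1\}$ be the sign of $\hat\omega_j$, and put
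$$\ell=\frac1{2J}\sum_j(|\omega_j|-\omega_j\chi_j).$$
Coordinate $j$ contributes $|\omega_j|/J$ if the signs disagree and zero otherwise. This gives the pointwise bounds.

Integration by parts gives $\mathbb E[\omega_j\chi_j]=\frac12\mathbb E[(1-\omega_j^2)\,\partial_{\omega_j}\mathbb E_\omega\chi_j]$. Hence
$$\mathbb E\ell\ge\frac14-\frac14\sup_\omega\frac1J\sum_j|\partial_{\omega_j}\mathbb E_\omega\chi_j| .$$
In case 1, Lemma B.1 with all indices bounds the supremum by $Ca\sqrt{\delta^dN(h_*)}\le Cc_0$. In case 2, each $\chi_j$ is computed with one query. Lemma B.1 with $\mathcal J=\{j\}$ and $K=1$ then gives the bound $Ca(\sqrt{n\delta^d\bar q(h)}+1)\le Cc_0$. Choose $c_0$ with $Cc_0\le1/2$. ∎

Probabilities below include the uniform choice of $\omega$. An event of probability at least $1/16$ has at least that probability under some fixed $\omega$.

### B.3 Proof of Theorems 3.1 and 4.1

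**Generation error.** Put $\hat\omega_j=(J/a)\,\hat\pi(\psi_j/\varpi)$. By orthogonality, $\omega_j=(J/a)\,\pi_\omega(\psi_j/\varpi)$. For any choice of signs, $\sum_j\pm\psi_j/\varpi$ is bounded by $C$ and is $C/\delta$-Lipschitz. Therefore
$$\frac aJ\sum_j|\hat\omega_j-\omega_j|\le C\min\big\{\mathrm{TV}(\hat\pi,\pi_\omega),\ \mathcal W_1(\hat\pi,\pi_\omega)/\delta\big\}. \tag{12}$$
Case 1 of Lemma B.2 gives (5).

**Score error.** Fix $t\le t_0=\eta^2\delta^2/2$, where $\eta$ is a small constant. Then $\sigma_t\le\eta\delta$. By (2) and (10),
$$\|R_t-\nabla G_\omega\|_\infty\le2\|H_{\sigma_t}\nabla G_\omega-\nabla G_\omega\|_\infty+2\|\nabla G_\omega\|_\infty\|G_\omega-1\|_\infty\le C(\eta+a)\,a/\delta .$$
Define $\hat R_t$ by $\hat s(x,t)=-x+m_t\hat R_t(m_tx)$. Let $\phi_j$ solve $\partial_1\phi_j=\psi_j$ and have the same frequencies as $\psi_j$. Put
$$\hat\omega_j=-\frac Ja\int_{[0,1]^d}\hat R_{t,1}\,\phi_j .$$
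Replacing $\hat R_{t,1}$ by $\partial_1G_\omega$ in this formula gives $\omega_j$. If the learner is lazy, $\hat\omega_j$ is affine in the labels. So Lemma B.2 applies in both theorems and provides a variable $\ell_t$.

By Parseval's identity, $\|\sum_j\pm\phi_j\|_{L_2(\mathbb T^d)}\le\delta$. The density of $m_tX_t$ is at least $c$ on $[0,1]^d$. Cauchy–Schwarz now gives
$$\ell_t\le\frac\delta a\,\|\hat R_{t,1}-\partial_1G_\omega\|_{L_2([0,1]^d)}\le\frac{C\delta}a\,\|\hat s(\cdot,t)-s_t\|_{L_2(p_t)}+C(\eta+a).$$
Choose $\eta$ and $c_0$ so that the last term is at most $1/32$ and $t_0\le T$.

Let $\bar\ell$ be the average of $\ell_t$ over $(0,t_0]$ with weight $\lambda$. Then $\bar\ell\in[0,1]$ and $\mathbb E\bar\ell\ge1/8$, so $\bar\ell\ge1/16$ with probability at least $1/16$. On this event, Jensen's inequality gives
$$\frac1{32}\le\frac{C\delta}a\bigg(\frac{2\mathcal L_\lambda(\hat s)}{\int_0^{t_0}\lambda}\bigg)^{1/2}.$$
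This is (6). ∎

### B.4 Proof of Theorem 4.2

Fix the training data. Let $\mathbb E^\circ$ refer to the stationary process $dY_r=-Y_r\,dr+\sqrt2\,d\mathbf B_r$, and put
$$M=\sqrt2\int_0^{T_0-\epsilon}\big\langle\hat s(Y_r,T_0-r)+Y_r,\ d\mathbf B_r\big\rangle .$$
By Girsanov's theorem for drifts of linear growth, the path law of (1) has density $\mathcal Z=e^{M-\langle M\rangle/2}$. Since $\mathcal Z-1-\log\mathcal Z\ge0$,
$$\mathbb E^\circ|\mathcal Z-1-M|\le\mathbb E^\circ[\mathcal Z-1-\log\mathcal Z]+\tfrac12\mathbb E^\circ\langle M\rangle=\mathbb E^\circ\langle M\rangle .$$
The density of $\pi_\infty$ is at most $2p_t$. De Bruijn's identity gives $\int_0^\infty\|s_t+x\|^2_{L_2(p_t)}dt=\mathrm{KL}(\pi_\omega\|\pi_\infty)\le Ca^2$. Hence $\mathbb E^\circ\langle M\rangle\le8\mathcal E+Ca^2$.

The statistics
$$\hat\omega_j=\frac Ja\,\mathbb E^\circ\big[M\,(\psi_j/\varpi)(Y_{T_0-\epsilon})\big]$$
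are affine in the labels. As $\pi_\infty(\psi_j/\varpi)=0$, they are obtained from the statistics in (12) by replacing $\mathcal Z$ with $1+M$. Consequently,
$$\frac aJ\sum_j|\hat\omega_j-\omega_j|\le C\min\{\mathrm{TV}(\hat\pi,\pi_\omega),\ \mathcal W_1(\hat\pi,\pi_\omega)/\delta\}+C\mathcal E+Ca^2 .$$
By case 2 of Lemma B.2, the left side is at least $a/16$ with probability at least $1/16$. For small $c_0$ we have $Ca^2\le a/32$, and the theorem follows. ∎

## Appendix C. Proof of Theorem 3.2

Write $h=h_*$ and $E_k(x)=e^{-2\pi\mathrm i\langle k,x\rangle}$. The density of $X_0$ modulo $\mathbb Z^d$ is $u=G\varpi$, with Fourier coefficients $u_k=\mathbb E\,E_k(X_0)$. Let $\mathcal K=\{k\in\mathbb Z^d:\|k\|\le c_2/h\}$, with $c_2$ so small that
$$4\pi^2\|k\|^2\sigma_t^2/m_t^2\le t/h^2\qquad(k\in\mathcal K,\ t\le T). \tag{13}$$

### C.1 Estimating the coefficients

We construct $\hat u\in\mathbb C^{\mathcal K}$ such that
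$$\mathbb E|\hat u_k-u_k|^2\le C/N(h)\qquad(k\in\mathcal K). \tag{14}$$

**Case I: $B\bar q(h)\ge B\wedge P$.** Put
$$\Phi_k(x,t)=\bar q(h)^{-1}\exp\big(-t/h^2+2\pi^2\|k\|^2\sigma_t^2/m_t^2\big)E_k(x/m_t).$$
Since $X_t/m_t=X_0+(\sigma_t/m_t)Z$, we have $\mathbb E\Phi_k(U)=u_k$. By (13), $\mathbb E|\Phi_k(U)|^2\le1/\bar q(h)$. Hence $\hat u=n^{-1}\sum_i\Phi(U_i)$ satisfies (14).

**Case II: $B\bar q(h)<B\wedge P$.** Let $r=B\wedge\lfloor P/(2d)\rfloor$ and $S'=\lfloor S/2\rfloor$. Choose disjoint time windows $A_1,\dots,A_r$, each of $q$-mass $1/B$. In batches $1,3,\dots,2S'-1$, select every example that is the only member of its batch in one of these windows.

A window contains exactly one example with probability $\varrho=(1-1/B)^{B-1}\ge1/e$. Define
$$\hat u_k=\frac1{\varrho rS'}\sum_{i\text{ selected}}E_k(X_0^{(i)}).$$
Labels are independent of times, so $\hat u_k$ is unbiased and $\mathbb E\operatorname{Var}(\hat u_k\mid\text{times})\le1/(\varrho rS')$.

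Resampling one time changes the number selected in a batch by at most $2$, and changes it with probability at most $2r/B$. By the Efron–Stein inequality, this number has variance at most $4r$. Thus $\operatorname{Var}\hat u_k\le C/(rS')$, which gives (14).

### C.2 From coefficients to a score

Extend vectors in $\mathbb C^{\mathcal K}$ by zero, and identify functions with their Fourier coefficients. Define
$$\|v\|_*^2=\sum_k|v_k|^2\Big(1+\frac{\mathbf 1_{d\ge3}}{h^2(1+\|k\|^2)}\Big).$$
The weights sum to at most $Ch^{-d}$ on $\mathcal K$ and are bounded outside $\mathcal K$. Also $\sum_k\|k\|^{2\beta}|u_k|^2\le C$. So (14) and (4) give
$$\mathbb E\|\hat u-u\|_*^2\le Ch^{-d}/N(h)+Ch^{2\beta}\le Ch^{2\beta}. \tag{15}$$

Take a finite $h^\beta$-net $G_1,\dots,G_M$ of the admissible functions $G$, for the norm $\|G\varpi\|_*$. Let $\hat G(v)$ be their average with weights proportional to
$$\exp\big(-h^{-2\beta}\log(2M)\,\|G_i\varpi-v\|_*^2\big).$$
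This map is smooth in $v$, and $\hat G(v)\pi_\infty\in\mathcal P_\beta$ by convexity. The weighted mean of the squared distances exceeds their minimum by at most $h^{2\beta}$. Hence, for every $v$,
$$\|\hat G(v)\varpi-u\|_*\le2\|v-u\|_*+2h^\beta. \tag{16}$$

Suppose now that $\|v-u\|_*\le Ch^\beta$. Let $\hat\pi=\hat G(v)\pi_\infty$, let $\hat s$ be its exact score, and put $g=\hat G(v)-G$. Multiplication by $1/\varpi$ is bounded on $L_2(\mathbb T^d)$ and on the Sobolev space $H^{-1}(\mathbb T^d)$. So (16) gives $\|g\|_{L_2}\le Ch^\beta$, and also $\|g\|_{H^{-1}}\le Ch^{\beta+1}$ if $d\ge3$. The total variation bound follows at once.

**Score error.** By (2), the functions $R_t$ of the two laws differ pointwise by at most $C(\|\nabla H_{\sigma_t}g\|+|H_{\sigma_t}g|)$. Thus, for $t\le T$,
$$\|\hat s(\cdot,t)-s_t\|^2_{L_2(p_t)}\le C\sum_k|g_k|^2(1+\|k\|^2)\,e^{-4\pi^2\sigma_t^2\|k\|^2}.$$
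Integrating in $t$ gives $\mathcal L_1\le C\|g\|_{L_2}^2$ and $\mathcal L_{\sigma^2}\le C\|g\|_{H^{-1}}^2$.

**Wasserstein error.** Peyre (2018) proves that
$$\mathcal W_2(\mu,\nu)\le2\sup\big\{(\nu-\mu)(\phi):\ \mu(\|\nabla\phi\|^2)\le1\big\}. \tag{17}$$
Write $g=g_0+\operatorname{div}V$, with $g_0$ constant, $V$ periodic and $\|V\|_{L_2(\mathbb T^d)}\le C\|g\|_{H^{-1}}$. For $\pi_\infty(\phi)=0$, integration by parts and the Gaussian Poincaré inequality give
$$\pi_\infty(g\phi)=\pi_\infty\big(\phi\,\langle V,x\rangle-\langle V,\nabla\phi\rangle\big)\le C\|V\|_{L_2(\mathbb T^d)}\|\nabla\phi\|_{L_2(\pi_\infty)} .$$
Since $\pi_{\rm data}\ge\pi_\infty/2$, inequality (17) yields $\mathcal W_2(\hat\pi,\pi_{\rm data})\le C\|g\|_{H^{-1}}$.

**Sampling.** Let $\hat p_{T_0}$ be the noised version of $\hat\pi$. By data processing and the spectral gap of the forward process,
$$\chi^2\big(\mathrm{Law}(Y_{T_0})\,\|\,\hat\pi\big)\le\chi^2(\pi_\infty\|\hat p_{T_0})\le2e^{-2T_0}.$$
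The law $\hat\pi$ has Poincaré constant at most $4$. Together with (17), this gives the bound $Ce^{-T_0}$ in both distances.

It remains to make SGD compute a vector $v$ close to $\hat u$.

### C.3 Implementation by SGD

**Two kinds of step.** Use the step size $1/\varepsilon$. Let $e_1$ be the first basis vector and let $\Lambda>0$. Set $1/w=0$ at times where $q=0$. Let $V(\theta,U)\in\mathbb R$ and $\Gamma(\theta,U)\in\mathbb R^d$ be smooth in $\theta$, and consider the models
$$f_\theta=\big(-\varepsilon^{-1}+\varepsilon^2V/w\big)e_1\qquad\text{and}\qquad f_\theta=-\Lambda e_1+\varepsilon\,\Gamma/w .$$
For a fixed batch, as $\varepsilon\to0$, their updates (3) converge locally uniformly in $\theta$ to, respectively,
$$\theta\leftarrow\theta+\frac1B\sum_i\nabla_\theta V(\theta,U_i), \tag{a}$$
$$\theta\leftarrow\theta+\frac1B\sum_i\nabla_\theta\Gamma(\theta,U_i)^\top\big(X_0^{(i)}+\Lambda e_1\big). \tag{b}$$

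**The model.** Let $\theta=(\kappa,v,v',z_1,\dots,z_r)$. Here $\kappa\in\mathbb R$ is a clock, $v,v'\in\mathbb C^{\mathcal K}$ are accumulators viewed as real vectors, and $z_j\in\mathbb R^d$ are registers, used only in Case II. The assumption $P\ge Ch^{-d}$ ensures that this takes at most $P$ coordinates. Any others are unused.

Let $\zeta$ be smooth, equal to $1$ on $[-1/3,1/3]$ and supported in $(-1/2,1/2)$. Set
$$f_\theta=\sum_{k=0}^S\zeta(\kappa-k)\,f_\theta^{[k]} .$$
The last piece $f_\theta^{[S]}$ is the exact denoiser of $\hat G(v+v')\pi_\infty$. For $k<S$, the piece $f^{[k]}_\theta$ carries out step $k+1$ and is one of the two models above. We now specify the limiting steps.

In Case I, every step is of kind (a), with $V=\kappa+\langle v,\Phi(U)\rangle/S$. At the end, $\kappa=S$ and $v+v'=\hat u$.

In Case II, we work on the event $\Omega=\{\sum_{i\le n}\|X_0^{(i)}\|\le\Lambda/4\}$ and run $S'$ rounds of two steps. A round starts with $v'=0$ and all $z_j=0$.

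1. The first step is of kind (b), with $\Gamma=\kappa e_1/\Lambda+B\sum_j\mathbf 1_{A_j}(t)z_j$. It sets
$$z_j=\sum_{i:\,t_i\in A_j}\big(X_0^{(i)}+\Lambda e_1\big),$$
and it advances the clock by $1+(B\Lambda)^{-1}\sum_iX^{(i)}_{0,1}$. Both sums are over the current batch.

2. Let $\phi:\mathbb R^d\to\mathbb C^{\mathcal K}$ be smooth, with $\phi_k(z)=E_k(z-\Lambda e_1)/(\varrho rS')$ when $\|z-\Lambda e_1\|\le\Lambda/4$, and $\phi(z)=0$ when $\|z-\Lambda e_1\|\ge\Lambda/2$. On $\Omega$, only registers that received exactly one label contribute to $\sum_j\phi(z_j)$. The second step is of kind (a), with
$$V=\kappa+\Big\langle v',\ v+\sum_j\phi(z_j)\Big\rangle-\frac12\|v\|^2-\frac12\sum_j\|z_j\|^2 .$$
Because $v'=0$, this step writes $v+\sum_j\phi(z_j)$ into $v'$, resets $v$ and all $z_j$ to zero, and advances the clock by $1$.

The roles of $v$ and $v'$ are exchanged after each round. If $S$ is odd, the last step is of kind (a) with $V=\kappa$. On $\Omega$, the clock is within $1/4$ of $k$ after step $k$, so the intended piece is always active. At the end, $v+v'=\hat u$.

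**Passing to positive $\varepsilon$.** Choose $\Lambda$ so that $\mathbb P(\Omega^c)\le0.002$ uniformly over $\mathcal P_\beta$. In both cases, for almost every data set in $\Omega$, the limiting clock stays in the interior of the intervals where the cutoffs are constant. By induction over the $S$ steps, the SGD iterates converge to the limiting iterates as $\varepsilon\to0$.

Under any law in $\mathcal P_\beta$, the data have density at most $2^n$ relative to $Q^{\otimes n}$. So this convergence holds in probability, uniformly over the class. For a small enough $\varepsilon$, with probability at least $0.995$, the final iterate satisfies $|\kappa-S|<1/3$ and $\|v+v'-\hat u\|_*\le h^\beta$.

By (15) and Markov's inequality, with probability at least $0.99$ we also have $\|v+v'-u\|_*\le Ch^\beta$. On this event the model equals $f_\theta^{[S]}$, and Section C.2 gives all the stated bounds. ∎
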